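# ON THE RISK OF LOCAL LIKELIHOOD DENSITY ESTIMATION NEAR A LOG-POLYNOMIAL MODEL OF ODD DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact order of the mean integrated squared error of the U- and C-versions of local likelihood, uniformly in the sample size, a small bandwidth, and a small distance from the parametric model. The model is a $d$-variate log-polynomial exponential family of odd degree $r$ with a compact parameter set. The moments of order $r$ of the best approximant must vanish about a point inside the region of estimation; a point with vanishing moments always exists when $d=1$ or $r=1$. The kernel is radial, the kernel and the weight function have compact supports, and the departure is smooth and nondegenerate. The order of the risk depends on the sign of the departure and has a critical dimension $d=4$. The lower bound survives any rescaling of the estimator when $nh^d$ is large. For $d=1$ we obtain the best bandwidth at each distance $n^{-(1+\alpha)/2}$, $-1\le\alpha<0$. In this setting the bandwidth prescriptions of Park, Lee, Kim, Park and Eguchi (2006) for $\alpha<0$ have to be replaced, and for some departures no nonrandom bandwidth attains the rate they state.

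*Key words and phrases.* Density estimation, local likelihood, lower bound, near-parametric asymptotics, optimal bandwidth.

## 1. Introduction

A local likelihood density estimator fits a parametric model separately around each point, with observations weighted by a kernel of bandwidth $h$. Its appeal is that one tuning constant leads from maximum likelihood to a nonparametric estimator. To use it well, one needs to know which bandwidth suits a given degree of misspecification, and what risk that bandwidth achieves.

The U-version of the method is due to Loader (1996) and Hjort and Jones (1996), and the C-version to Copas (1995). Eguchi and Copas (1998) placed both in one class, whose small $h$ theory was developed by Park, Kim and Jones (2002). Park, Lee, Kim, Park and Eguchi (2006) studied large $h$ when the true density is within $O(n^{-(1+\alpha)/2})$ of the model. They then joined the two theories. For a univariate model with an odd number $p$ of parameters, their Section 4 recommends $h\asymp n^{-1/(2p+3)}$, with risk $n^{-(2p+2)/(2p+3)}$, when $\alpha<-1/(2p+3)$. For larger $\alpha$ it recommends $h\to\infty$.

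The small $h$ rate in that argument presumes a regular local fit. For instance, the one-parameter bias formula of Hjort and Jones (1996, Section 3.3), applied to the U-version, has the score in a denominator. But the score of a family of probability densities has mean zero, so on an interval it must vanish somewhere if it is continuous. The difficulty does not arise for log-polynomial fits with a free constant term, treated by Loader (1996) and Strähl, Ziegel and Dümbgen (2018). We know of no published evaluation of the integrated risk when it does arise.

In this paper we give matching lower and upper bounds for log-polynomial families of odd degree. These include the normal location model, which is the example of Park et al. (2006). We assume a compact parameter set, a compactly supported radial kernel, and a compactly supported weight that is positive near the degenerate point. The true density is $f_0(1+\epsilon\psi)$, where $f_0$ is its best parametric approximant and $\psi$ is smooth. A certain linear functional $\Delta$ of $\psi$ is assumed to be nonzero. In one dimension, for small $h$ and $\epsilon$ and for $nh\ge1$, we show that the risk has the exact order
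$$
\frac1{nh}+\frac{\epsilon^2h^{2p+2}}{(h+\sqrt\epsilon)^3}+1(\Delta>0)\,\epsilon^{5/2}h^{2p-2}.\tag{1.1}
$$
A regular fit would have squared bias $O(\epsilon^2h^{2p+2})$. That the bias decreases near the model was observed by Hjort and Jones (1996); see also Hjort (2026) for hazard rates. What is new in (1.1) is the denominator and the last term.

Three conclusions follow when $\epsilon\asymp n^{-(1+\alpha)/2}$.

1. Bandwidths tending to zero give a risk of smaller order than $\epsilon^2$, the squared bias of maximum likelihood, for every $-1<\alpha<0$.
2. The best rate changes its form at $\alpha=-p/(p+2)$. Below that value, $\psi$ and $-\psi$ are estimated at different rates.
3. For fixed small $\epsilon$ and $\Delta>0$, the best rate is $n^{-(2p-2)/(2p-1)}$. Three parameters thus give $n^{-4/5}$ instead of $n^{-8/9}$.

We also show that larger bandwidths do not improve these rates. We prove this for all the departures considered when the degree is one, and for explicit departures of either sign in every odd degree.

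Section 2 gives the assumptions and four lemmas. Section 3 proves the risk bounds in any dimension. Section 4 derives the optimal bandwidth, and Section 5 treats the skewed normal example. The lemmas are proved in the appendix.

## 2. Preliminaries

Let $X_1,\dots,X_n$ be a sample from a density $g$ on $\mathbb R^d$. Fix an odd integer $r\ge1$ and a density $f_0$. Let $\mathcal P$ be the space of polynomials of degree at most $r$, with a fixed norm $|\cdot|_*$. Put $\lambda(P)=\log\int e^Pf_0$. We write $E_P$ for expectation under the density $f_0e^{P-\lambda(P)}$, and $E$ for expectation under $g$.

Let $T$ be the vector of the $p$ nonconstant monomials in $\mathcal P$, so that $p=r$ when $d=1$. The model is
$$
f(y,\theta)=f_0(y)e^{P_\theta(y)},\qquad P_\theta=\theta^TT-\lambda(\theta^TT),\qquad\theta\in\Theta .
$$
Write $\mathcal M=\{P_\theta:\theta\in\Theta\}$. For a point $x$, put $k(y)=K\{(x-y)/h\}$, $\bar k=n^{-1}\sum_ik(X_i)$ and $v_P=E_Pk(X)$. Up to terms free of $\theta$, the two local log-likelihoods are
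$$
L_U(P)=\frac1n\sum_ik(X_i)P(X_i)-v_P,\qquad
L_C(P)=\frac1n\sum_ik(X_i)P(X_i)+(1-\bar k)\log(1-v_P).
$$
Their score equations are those of Eguchi and Copas (1998) with $\xi(u,v)=1$ and $\xi(u,v)=(1-u)/(1-v)$.

Let $\hat P=\hat P_x$ be any measurable choice of maximizer over $\mathcal M$, and put $\hat f_h(x)=f_0(x)\exp\{\hat P_x(x)\}$. All results hold for both versions. The bandwidth is nonrandom, and the risk is
$$
R(n,h)=E\int\{\hat f_h(x)-g(x)\}^2w(x)\,dx .
$$

**Assumptions.**

(A1) $\Theta$ is compact and convex with $0$ in its interior, and $\lambda(\theta^TT)<\infty$ on a neighborhood of $\Theta$. There is a point $x_0$ with $E_0\{e^T(X-x_0)\}^r=0$ for all $e\in\mathbb R^d$.

(A2) The weight $w\ge0$ is bounded, vanishes outside a compact set $\mathcal D$, and is bounded away from zero on a ball $\mathcal B$ centered at $x_0$. On a bounded neighborhood $\mathcal D^+$ of $\mathcal D$, the density $f_0$ is Lipschitz and bounded away from zero.

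(A3) $K$ is continuous and radial, vanishes outside the unit ball, and satisfies $0\le K(t)<K(0)=1$ for $t\ne0$.

(A4) $g=f_0(1+\epsilon\psi)\le2f_0$, where $\epsilon>0$ and $E_0(\psi S)=0$ for all $S\in\mathcal P$. For a constant $A$,
$$
\|\psi\|_{C^{r+1}(\mathcal D^+)}\le A,\qquad E_0\psi^2\le A^2,\qquad|\Delta|\ge1/A .
$$
Here $\Delta$ is the expectation under $f_0$ of the Taylor polynomial of $\psi$ of degree $r$ at $x_0$.

The function $\psi$ may vary with $n$ and $\epsilon$. The orthogonality in (A4) says that $f_0$ is the best Kullback–Leibler approximant of $g$.

**Remark 1.** When $d=1$ the point $x_0$ always exists, because $E_0(X-x)^r$ is a polynomial of odd degree in $x$. When $r=1$ the model is a natural exponential family, $x_0$ is the mean of $f_0$, and $\Delta=\psi(x_0)$. For general $d$ and $r$, a center of symmetry of $f_0$ will serve.

Below, $c$ and $C$ are positive constants depending only on $d,r,f_0,\Theta,w,K$ and $A$. The same is true of the constants in $O(\cdot)$ and $\asymp$. We take $\epsilon$ small enough, and also $h$, except in Lemma 4 and Theorem 3. For $x\in\mathcal D$ put
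$$
z=\|x-x_0\|,\qquad\rho=z+h+\sqrt\epsilon,\qquad\sigma=(nh^d)^{-1/2},\qquad\tau=\epsilon h^{r+1}.
$$
Let $J$ be the Taylor polynomial of degree $r$ of $\log(g/f_0)$ at $x$. Then $|J|_*\le C\epsilon$, and $|g-e^Jf_0|\le C\tau$ on the support of $k$.

Call $S\in\mathcal P$ *admissible* if $J+S\in\mathcal M$. The error polynomial $Q=\hat P-J$ is admissible, and its value at $x$ is
$$
q(x)=\log\{\hat f_h(x)/g(x)\}.
$$
Since $\mathcal M$ is compact, $q$ is bounded and $|\hat f_h(x)-g(x)|\asymp|q(x)|$.

Define an inner product on $\mathcal P$ by $\langle S,S'\rangle_x=h^{-d}\int kSS'e^Jf_0$. Let $|S|_j$ be the Euclidean norm of the Taylor coefficients of $S$ of order $j$ at $x$. By rescaling and equivalence of norms,
$$
\|S\|_x\asymp\sup_{\|y-x\|\le h}|S(y)|\asymp\sum_{j=0}^rh^j|S|_j,\qquad|S|_*\asymp\sum_{j=0}^r|S|_j\le Ch^{-r}\|S\|_x.\tag{2.1}
$$
The data enter through the random polynomial $Z=Z_x$ defined by
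$$
\langle Z,S\rangle_x=h^{-d}\Big\{\frac1n\sum_ik(X_i)S(X_i)-\int kSe^Jf_0\Big\},\qquad S\in\mathcal P .
$$
Put $N=\|Z\|_x$. Computing means and variances in an orthonormal basis gives
$$
\|EZ\|_x\le C\tau,\qquad EN^2\le C(\sigma^2+\tau^2).\tag{2.2}
$$

Next we record some properties of $\lambda$. Let $\mathcal P_\Theta$ be the convex set of polynomials whose nonconstant coefficients lie in $\Theta$. Then $\mathcal M$ is the zero set of $\lambda$ in $\mathcal P_\Theta$. The covariance matrix of $T$ is bounded and uniformly positive definite over $\Theta$. Hence, for $P$ and $P+S$ in $\mathcal P_\Theta$ and any $S'\in\mathcal P$,
$$
c|S|_r^2\le\lambda(P+S)-\lambda(P)-E_PS\le C|S|_*^2,\qquad|E_{P+S}S'-E_PS'|\le C|S|_*|S'|_*.\tag{2.3}
$$
In particular $\lambda(J)=\epsilon\{\Delta+O(z+\epsilon)\}$. We fix $z_0>0$, less than half the radius of $\mathcal B$, such that
$$
1/2\le\lambda(J)/(\epsilon\Delta)\le2\qquad\text{for }z\le z_0.\tag{2.4}
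$$
Powers of linear forms span the forms of degree $r$, so by (A1) all moments of order $r$ about $x_0$ vanish. With (2.1) and (2.3) this gives
$$
|E_JS|\le Ch^{1-r}\|S\|_x+C(z+\epsilon)|S|_r.\tag{2.5}
$$
Finally, let $H(y)=\{e^T(y-x)\}^r$, where $e$ is a unit vector with $x_0-x=ze$. Then
$$
E_0H=r\int_0^zE_0\{e^T(X-x_0)+s\}^{r-1}ds\ge cz.\tag{2.6}
$$

These relations explain the results. A local fit must satisfy the global constraint $\lambda=0$. By (2.1), the cheapest way to meet it is to change the coefficients of degree $r$. By (2.5), those coefficients have almost no first order effect on $\lambda$ when $x$ is near $x_0$. By (2.3), their second order effect is always positive, which helps only if $\Delta<0$.

The first lemma says that $Q$ is nearly a closest admissible polynomial to $Z$. The second describes the admissible set.

**Lemma 1.** *Let $S$ be admissible and put $t=N+\|S\|_x$. Then*
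$$
\|Q\|_x\le Ct,\qquad\|Q-Z\|_x^2\le\|S-Z\|_x^2+C(h+t)t^2 .
$$

**Lemma 2.** *There are constants $C',C_0\ge1$ and $c_1>0$ with the following properties.*

*(a) Let $|P|_*\le\delta$ with $\delta$ small. Then $P+s\|\cdot-x\|^{r-1}\in\mathcal M$ for some $|s|\le C\delta$. If $z\ge C'\sqrt\delta$, then also $P+sH\in\mathcal M$ for some $|s|\le C\delta/z$.*

*(b) Some admissible $S$ has $\|S\|_x\le C\epsilon h^{r-1}$. If $\Delta<0$ or $\rho\ge C_0\sqrt\epsilon$, some admissible $S$ has $\|S\|_x\le C\epsilon h^r/\rho$.*

*(c) If $z\le z_0$, every admissible $S$ has $\|S\|_x\ge c\epsilon h^r/\rho$.*

*(d) If $\Delta>0$ and $z\le c_1\sqrt\epsilon$, every admissible $S$ has $\epsilon+|S|_r^2\le Ch^{1-r}\|S\|_x$.*

A polynomial can have a large local norm and still vanish at $x$. The next lemma connects the two quantities through a Lagrange multiplier.

**Lemma 3.** *Suppose that $|Q|_*$ is below a sufficiently small constant. Put $\eta=\|Q\|_x^2+h(N+\|Q\|_x)$. There are numbers $\mu$ and $m$, with $|m|\asymp1$, such that*
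$$
g(x)\{Z(x)-q(x)\}=\mu mh^{1-r}+O(\eta),\tag{2.7}
$$
$$
\mu E_{\hat P}Q=-\|Q\|_x^2+O\{(N+\eta)\|Q\|_x\}.\tag{2.8}
$$
*If $z>z_0$, then $|q(x)-Z(x)|\le C\eta$.*

The last lemma concerns bandwidths that are not small.

**Lemma 4.** *For every $h_1>0$ there is $C(h_1)$ such that, for $x\in\mathcal D$ and $h\ge h_1$,*
$$
E|\hat P|_*^2\le C(h_1)(\epsilon^2E_0\psi^2+n^{-1}).
$$
*There is $h_2>0$ such that, if also $h\le h_2$, one may replace $E_0\psi^2$ by $E_0\{\psi^21(\|X-x\|\le h)\}$. Neither $C(h_1)$ nor $h_2$ depends on $\psi$ or $A$.*

## 3. Risk analysis

Let $\Lambda_d(s)$ equal $s^{d-4}$ for $d\le3$, $\log(1/s)$ for $d=4$, and $1$ for $d\ge5$. Define
$$
b(h,\epsilon)=\epsilon^2h^{2r+2}\Lambda_d(h+\sqrt\epsilon)+1(\Delta>0)\,\epsilon^{2+d/2}h^{2r-2}.
$$

**Theorem 1.** *Assume (A1)–(A4). There are $h_0,\epsilon_0>0$ such that, uniformly for $n\ge1$, $h\le h_0$ and $\epsilon\le\epsilon_0$,*
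$$
R(n,h)\asymp\min\Big\{1,\ b(h,\epsilon)+\frac1{nh^d}\Big\}.
$$

In their example, Park et al. (2006) found that dividing $\hat f_h$ by its integral reduces the risk for large $h$. For small $h$ it cannot reduce the order. Put
$$
R^*(n,h)=E\inf_{s\in\mathbb R}\int\{s\hat f_h(x)-g(x)\}^2w(x)\,dx .
$$
This is a lower bound for the risk of every data-dependent multiple of $\hat f_h$, including $\hat f_h$ itself.

**Theorem 2.** *Under the conditions of Theorem 1, if $nh^d\ge C$, then*
$$
R^*(n,h)\ge c\Big\{b(h,\epsilon)+\frac1{nh^d}\Big\}.
$$

**Theorem 3.** *Assume (A1)–(A3). The following bounds hold for all $h\ge h_0$, provided that $\epsilon$ is small enough and $n\epsilon^2$ is large enough.*

*(a) If $r=1$, then $R(n,h)\ge c\epsilon^2$ for every $\psi$ satisfying (A4).*

*(b) For every odd $r$ there is a fixed $C^\infty$ function $\psi$, satisfying (A4) with $\Delta=1$ for some $A$, such that $R^*(n,h)\ge c\epsilon^2$ for both departures $\psi$ and $-\psi$.*

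The main step is a two-sided bound on the error that holds sample by sample. Call $x$ *regular* if $\Delta<0$ or $\rho\ge C_1\sqrt\epsilon$, where $C_1\ge C_0$ is chosen in the proof below.

**Proposition 1.** *(a) For all $x\in\mathcal D$, $|q(x)|\le C(\epsilon h^{r-1}+N)$. For regular $x$, $|q(x)|\le C(\tau/\rho^2+N)$.*

*(b) There are $\rho_0,c_2>0$ such that $N\le c_2B$ implies $|q(x)|\ge c_2B$ in each of the following cases:*

*(I) $x$ is regular, $\rho\le\rho_0$ and $B=\tau/\rho^2$;*

*(II) $\Delta>0$, $z\le c_1\sqrt\epsilon$ and $B=\epsilon h^{r-1}$.*

**Proof.** The first bound in (a) follows from Lemmas 1 and 2(b). For later use, (2.3) with $P=\hat P$ and $S=-Q$ gives
$$
0\le\lambda(J)+E_{\hat P}Q\le C|Q|_*^2.\tag{3.1}
$$

Let $x$ be regular, and put $B=\tau/\rho^2$ and $D=\epsilon h^r/\rho$. Then
$$
B\le D,\qquad D^2=\epsilon h^{r-1}B,\qquad hD=\rho B .
$$
Lemmas 1 and 2(b) give $\|Q\|_x\le C(D+N)$, which suffices if $N\ge D$. If $N<D$, then
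$$
\|Q\|_x\le CD,\qquad|Q|_*\le C\epsilon/\rho\le C\sqrt\epsilon,\qquad\eta\le C\rho B,\tag{3.2}
$$
with constants free of $C_1$. Thus Lemma 3 applies, and its last statement settles the case $z>z_0$.

For $z\le z_0$ we use (2.4) and (3.1). If $\Delta<0$, they give $E_{\hat P}Q\ge c\epsilon$. If $\Delta>0$, they give $E_{\hat P}Q\le-c\epsilon+C\epsilon/C_1^2$. Choose $C_1$ so large that the latter is at most $-c\epsilon/2$. In both cases (2.8) yields $|\mu|\le CD^2/\epsilon=Ch^{r-1}B$. Now (2.7) proves (a).

For (b), take $c_2\le1$ and $\rho_0\le z_0$. We claim that in both cases
$$
\|Q\|_x^2\asymp\epsilon h^{r-1}B,\qquad B\le C\|Q\|_x,\qquad|Q|_*\le C\sqrt\epsilon,\qquad\eta\le C\rho B,\tag{3.3}
$$
with constants free of $c_2$ and $\rho_0$. In case (I) this follows from (3.2) and Lemma 2(c). In case (II), Lemmas 1, 2(b) and 2(d) give $\|Q\|_x\asymp\epsilon h^{r-1}$ and $|Q|_r^2\le C\epsilon$. By (2.1), $|Q|_j\le C\epsilon$ for $j<r$, and (3.3) follows. In case (II) we also have $\rho\le\rho_0$ once $h$ and $\epsilon$ are small.

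Consequently $N+\eta\le C(c_2+\rho_0)B$. When $c_2$ and $\rho_0$ are small, the right side of (2.8) is therefore at least $\|Q\|_x^2/2$ in absolute value. By (3.1) and (3.3), $|E_{\hat P}Q|\le C\epsilon$. Hence $|\mu|\ge ch^{r-1}B$, and (2.7) gives
$$
|q(x)|\ge cB-C(c_2+\rho_0)B .
$$
Decreasing $c_2$ and $\rho_0$ completes the proof. ∎

**Proof of Theorems 1 and 2.** We write $b=b(h,\epsilon)$ and note that $\tau^2\le b$.

*Step 1: the upper bound.* Polar coordinates give $\int_{\mathcal D}\rho^{-4}dx\le C\Lambda_d(h+\sqrt\epsilon)$. Points that are not regular exist only if $\Delta>0$, and they occupy a volume of at most $C\epsilon^{d/2}$. Proposition 1(a) and (2.2) now give $R\le C(b+\sigma^2)$. Since $q$ is bounded, also $R\le C$.

*Step 2: the bias.* For positive $a$ and $a'$,
$$
\min_s\{(sa-1)^2+(sa'-1)^2\}=\frac{(a-a')^2}{a^2+a'^2}.
$$
Taking $a=e^{q(x)}$ and $a'=e^{q(x')}$ and integrating, we obtain, for every $h>0$,
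$$
R^*\ge c\int_{\mathcal B}\int_{\mathcal B}E\{q(x)-q(x')\}^2dx\,dx'.\tag{3.4}
$$
Fix two disjoint closed balls $\mathcal B_1,\mathcal B_2\subset\mathcal B\cap\{z>z_0\}$. For $x'\in\mathcal B_2$, Proposition 1(a) gives
$$
|q(x')|\le C(\tau+\|Z_{x'}\|_{x'}).\tag{3.5}
$$

Let $x$ and $B$ be as in case (I) or (II). By (2.2), (3.5), Proposition 1(b) and Markov's inequality, there is $C_2$ such that
$$
B\ge C_2(\sigma+\tau)\quad\text{implies}\quad\Pr\{|q(x)-q(x')|\ge c_2B/2\}\ge1/2 .
$$
Fix $\rho_1\le\rho_0$ with $\rho_1^2\le1/(2C_2)$. We use case (I) on the shell $C_1(h+\sqrt\epsilon)\le z\le\rho_1/2$. If $\Delta>0$, we also use case (II) on the ball $z\le c_1\sqrt\epsilon$. On both sets $B\ge2C_2\tau$, so
$$
E\{q(x)-q(x')\}^2\ge cB^2\,1(B\ge2C_2\sigma).
$$
The integrals of $B^2$ over the shell and the ball have the orders of the two terms of $b$. By (3.4),
$$
R^*\ge cb-C\sigma^2\ \text{ always},\qquad R^*\ge cb\ \text{ if }\sigma\le\tau.\tag{3.6}
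$$

*Step 3: the variance.* Suppose that $\tau\le\sigma\le\sigma_0$, with $\sigma_0$ a small constant. Let $x\in\mathcal B_1$, $x'\in\mathcal B_2$ and $M\ge1$. Regard $M\sigma$ as a constant polynomial, and consider the event
$$
\mathcal E=\{\|Z_x-M\sigma\|_x\le\sigma,\ \|Z_{x'}\|_{x'}\le\sigma\}.
$$

We first show that $\Pr(\mathcal E)\ge c(M)>0$ when $h$ and $\sigma_0$ are small, depending on $M$. Let $S_j$ run through the monomials in $\mathcal P$. Form the vector with entries $\sigma^{-1}\langle Z_x,S_j\{(\cdot-x)/h\}\rangle_x$, followed by the corresponding entries for $x'$. It is a sum of $n$ independent terms, each bounded by $C\sigma$. Its mean is $O(\tau/\sigma)=O(1)$. Up to $O(h)$, its covariance matrix is block diagonal, with positive definite blocks $g(x)(\int K^2S_jS_l)$ and $g(x')(\int K^2S_jS_l)$.

By (2.1), $\mathcal E$ occurs if this vector lies in a certain ball of radius $c$ whose center has norm at most $CM$. The claim follows from Lindeberg's theorem, applied along subsequences on which the mean, the covariance and the center converge.

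We next show that on $\mathcal E$,
$$
|q(x)-M\sigma|\le C\sigma,\tag{3.7}
$$
with $C$ free of $M$, provided that $h,\epsilon,\sigma_0\le cM^{-3}$.

Suppose first that $\sigma\ge\epsilon h^r$. Lemma 2(a), applied to $J+M\sigma$, gives an admissible $S=M\sigma+sH$ with
$$
\|S-M\sigma\|_x\le C(\epsilon+M\sigma)h^r\le C\sigma .
$$
Lemma 1 then gives $\|Q-Z\|_x^2\le C\sigma^2+C(h+M\sigma)M^2\sigma^2\le C\sigma^2$, and (3.7) follows.

Suppose instead that $\sigma<\epsilon h^r$. Lemmas 1 and 2(b) give
$$
N+\|Q\|_x\le C(\epsilon h^r+M\sigma)\le CM\epsilon h^r\le Ch .
$$
Thus $|Q|_*\le CM\epsilon$ is small, and $\eta\le Ch(\epsilon h^r+M\sigma)\le C\sigma$. The last statement of Lemma 3 gives (3.7).

By (3.5) and (3.7), $|q(x)-q(x')|\ge(M-C)\sigma$ on $\mathcal E$. Fix $M=C+1$, and then fix $h_0$, $\epsilon_0$ and $\sigma_0$. By (3.4), $R^*\ge c\sigma^2$. A convex combination of this and the first bound in (3.6) gives $R^*\ge c(b+\sigma^2)$. When $\sigma\le\tau$, the same conclusion follows from the second bound in (3.6). This proves Theorem 2, and Theorem 1 for $\sigma\le\sigma_0$.

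*Step 4: very small bandwidths.* Let $\sigma>\sigma_0$ and $x\in\mathcal B_1$. With probability at least $(1-Ch^d)^n\ge c$, no observation lies within $h$ of $x$. Both versions then minimize
$$
v_P=h^df_0(x)e^{P(x)}\{1+O(h)\}\int K
$$
over $\mathcal M$. For a small constant $\delta>0$, Lemma 2(a) gives a member $-\delta+sH$ of $\mathcal M$, whose value at $x$ is $-\delta$. Hence $q(x)\le-\delta+C(h+\epsilon)$, and $R\ge c$. ∎

**Proof of Theorem 3.** (a) For $r=1$ we have $E_0P=P(x_0)$. So (2.3) gives $|P(x)|\le C(z|P|_*+|P|_*^2)$ for $P\in\mathcal M$. If $n\epsilon^2\ge1$, Lemma 4 shows that $|\hat P|_*\le C\epsilon$ with probability at least $1/2$. On that event $|q(x)|\ge\epsilon\{|\Delta|-C(z+\epsilon)\}$. Integrate over a small fixed ball about $x_0$.

(b) We use two bumps of very different widths. For $y\in\mathcal B$ and small $\delta$, there is a smooth function $\chi_{y,\delta}$ that is supported within distance $\delta$ of $y$, equals one within distance $\delta/2$, is orthogonal to $\mathcal P$ under $f_0$, and is bounded independently of $\delta$.

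To construct it, put $\chi_{y,\delta}(y+\delta t)=\chi_1(t)-\chi_2(t)S(t)$. Here $\chi_1$ is a fixed cutoff function, and $\chi_2\ge0$ is a fixed nonzero smooth function supported in $1/2<\|t\|<1$. Orthogonality is a linear system for $S\in\mathcal P$ with a uniformly positive definite Gram matrix.

Decrease $h_2$ so that the radius of $\mathcal B$ exceeds $6h_2$, and take $x_1$ at distance $4h_2$ from $x_0$. For $\delta_0,\delta_1\le h_2$ put
$$
\psi=a_0\chi_{x_0,\delta_0}+a_1\chi_{x_1,\delta_1},\qquad a_0=1 .
$$
Here $a_1\in(0,1]$ is chosen so that the second term has $C^{r+1}$ norm at most one. Then $\Delta=1$. The constant $A$, and hence $h_0$, can be chosen to depend on $\delta_0$ but not on $\delta_1$.

For $i=0,1$, let $\|x-x_i\|<\delta_i/2$ and $\delta_i<\|x'-x_i\|<2\delta_i$. For the departures $\pm\psi$,
$$
q(x)-q(x')=\hat P_x(x)-\hat P_{x'}(x')-\log(1\pm a_i\epsilon).
$$
If $h\ge h_2$, take $i=0$. By Lemma 4, the mean square of this difference is at least
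$$
\epsilon^2/8-C\,C(h_2)\{\epsilon^2(\delta_0^d+\delta_1^d)+n^{-1}\},
$$
where $C$ is free of $A$. We fix $\delta_0$ so small that this is at least $\epsilon^2/16$ whenever $\delta_1\le\delta_0$ and $n\epsilon^2$ is large. That choice fixes $h_0$.

If $h_0\le h\le h_2$, take $i=1$. The kernel windows at $x$ and $x'$ miss the first bump. So the mean square is at least
$$
a_1^2\epsilon^2/8-C\,C(h_0)(a_1^2\epsilon^2\delta_1^d+n^{-1}).
$$
This is at least $a_1^2\epsilon^2/16$ if we fix $\delta_1$ small and then take $n\epsilon^2$ large. In both cases (3.4) completes the proof. ∎

**Remark 2 (Bandwidths that vary with $x$).** The effect of a positive $\Delta$ cannot be removed by choosing the bandwidth locally. Let $\Delta>0$, $r\ge3$ and $z\le c_1\sqrt\epsilon$. After decreasing $h_0$ and $\epsilon_0$ if necessary, we have for all $h\le h_0$
$$
E\{\hat f_h(x)-g(x)\}^2\ge c\min\{1,\epsilon^2h^{2r-2}+\sigma^2\}.
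$$
If $\sigma$ is below a small multiple of $\epsilon h^{r-1}$, this follows from Proposition 1(b) and (2.2). Otherwise, repeat the first case of Step 3, or Step 4, with $\|\cdot-x\|^{r-1}$ in place of $H$. For fixed $\epsilon$, every nonrandom bandwidth function $h(x)\le h_0$ therefore has risk at least a constant times $n^{-(2r-2)/(2r-2+d)}$.

For $r=1$ the obstruction is elementary. By (2.3), $P(x)\le Cz|P|_1-c|P|_1^2\le Cz^2$ for all $P\in\mathcal M$. So $g$ exceeds every density in the model by $c\epsilon$ on a ball of radius $c\sqrt\epsilon$.

## 4. Optimal bandwidth and comparison

Let $d=1$, so that $p=r$ and $b+\sigma^2$ is the expression (1.1). Put $\epsilon=\epsilon_1n^{-(1+\alpha)/2}$, where $\epsilon_1$ is a sufficiently small constant.

**Corollary 1.** *Assume (A1)–(A4), with $d=1$ and $-1\le\alpha<0$. As $n\to\infty$,*
$$
\inf_{h\le h_0}R(n,h)\asymp n^{-1+\gamma},
$$
*and this order is attained by $h\asymp n^{-\gamma}$, where*

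*(i) $\gamma=-\dfrac{\alpha}{2p}$, if $-\dfrac p{p+2}\le\alpha<0$;*

*(ii) $\gamma=-\dfrac{1+5\alpha}{8p-4}$, if $\alpha<-\dfrac p{p+2}$ and $\Delta>0$;*

*(iii) $\gamma=\dfrac{3-\alpha}{8p+12}$, if $\alpha<-\dfrac p{p+2}$ and $\Delta<0$.*

*For the departures covered by Theorem 3, the infimum over all $h>0$ has the same order.*

**Proof.** The function $b$ increases with $h$, so it suffices to solve $b\asymp1/(nh)$. For $h\ge\sqrt\epsilon$ we have $b\asymp\epsilon^2h^{2p-1}$. The solution is then $(n\epsilon^2)^{-1/(2p)}$, which is of order at least $\sqrt\epsilon$ exactly in case (i).

For $h\le\sqrt\epsilon$ we have $b\asymp\epsilon^{5/2}h^{2p-2}$ if $\Delta>0$, and $b\asymp\epsilon^{1/2}h^{2p+2}$ if $\Delta<0$. These give (ii) and (iii). In each case $n^{-1+\gamma}=O(\epsilon^2)$, so Theorem 3 gives the last statement. ∎

We compare this with Section 4 of Park et al. (2006). Their neighborhood condition bounds only the $L^2$ distance from the model. Condition (A4) also makes the derivatives of the departure small, as they are in their example.

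First, their rate corresponds to $\gamma=1/(2p+3)$. The exponent in (ii) is larger when
$$
\alpha<-\frac{10p-1}{10p+15}.
$$
In this range, for the departures of Theorem 3 with $\Delta>0$, no nonrandom bandwidth attains their rate. For $p=1$ the range is $\alpha<-9/25$.

Second, for $-1<\alpha<0$ we have $\gamma<-\alpha$, so the optimal risk is smaller than $\epsilon^2$ by a power of $n$. For the departures of Theorem 3, every sequence of bandwidths bounded away from zero has risk at least of order $\epsilon^2$, by Theorems 1 and 3. On the other hand, Theorem 1 shows that $h\to0$ always gives a risk of larger order than $n^{-1}$. For these departures, small bandwidths therefore lose their advantage at $\alpha=0$, and not at $\alpha=-1/(2p+3)$.

Third, the loss comes from the constraint that each local fit integrate to one. Suppose that $L_U$ is maximized over a compact neighborhood of zero in $\mathcal P$, so that the constant term is free, as in Loader (1996). The proof of Lemma 1 then applies with $S=0$, and the risk is $O\{\epsilon^2h^{2r+2}+(nh^d)^{-1}\}$. For $d=1$ this gives $\gamma=-\alpha/(2p+3)$, which is smaller than each exponent of Corollary 1 when $-1<\alpha<0$.

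In any dimension, when $\Delta<0$, the term $b$ exceeds $\epsilon^2h^{2r+2}$ by the factor $\Lambda_d(h+\sqrt\epsilon)$. This factor is a power for $d\le3$, a logarithm for $d=4$, and a constant for $d\ge5$. The further term for $\Delta>0$ is present in every dimension.

## 5. The skewed normal example

Take the model $N(\theta,1)$ with $\theta$ in a compact interval about zero, and take $w$ and $K$ as in (A2) and (A3). Then $f_0=\phi$, $r=d=1$ and $x_0=0$. Following Eguchi and Copas (1998) and Park et al. (2006), let the true density be the skewed normal of Azzalini (1985). We center it at its mean:
$$
g_\beta(y)=2\phi(y+m_\beta)\Phi\{\beta(y+m_\beta)\},\qquad m_\beta=\sqrt{\frac2\pi}\frac\beta{\sqrt{1+\beta^2}} .
$$

We check (A4) with $\epsilon=\beta^2$. Since $\log\{2\Phi(s)\}=\sqrt{2/\pi}\,s-s^2/\pi+O(|s|^3)$, we have
$$
\log\frac{g_\beta(y)}{\phi(y)}=\frac{\beta^2}\pi(1-y^2)+O(|\beta|^3)
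$$
in $C^2$ on compact sets. Hence $\psi$ is bounded in $C^2(\mathcal D^+)$, and $\Delta\to1/\pi$ as $\beta\to0$.

The log-ratio is concave in $y$, and for small $\beta$ its maximum lies in $(-1,1)$. So $g_\beta\le2\phi$. At $\beta=0$ the ratio $g_\beta/\phi$ equals one and has zero derivative in $\beta$. For $|\beta|\le1$ its second derivative in $\beta$ is bounded by $C(1+y^2)e^{|y|}$. So $E_0\psi^2$ is bounded. Orthogonality holds because $g_\beta$ is a density with mean zero.

Theorem 1 now gives, for small $h$ and $\beta\ne0$,
$$
R(n,h)\asymp\min\Big\{1,\ \beta^4h+|\beta|^5+\frac1{nh}\Big\}.
$$
Together with Theorem 3(a), this shows that
$$
\inf_{h>0}R(n,h)\asymp\frac{\beta^2}{\sqrt n}+|\beta|^5\qquad\text{for }Cn^{-1/4}\le|\beta|\le c .
$$
The order is attained by $h\asymp(\beta^2\sqrt n)^{-1}$. With a free constant term, the risk at the best bandwidth is $O(|\beta|^{4/5}n^{-4/5})$. The lower bound also holds for $w\equiv1$, since enlarging $w$ increases the risk. The Gaussian kernel used in the simulation of Park et al. (2006) is not covered by (A3).

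## Appendix

**A.1. Proof of Lemma 1.** We have $L_C(P)-L_U(P)=\omega(v_P)$, where $\omega(v)=(1-\bar k)\log(1-v)+v$. Apply the inequalities $0\le a\log(a/a')-a+a'\le(a-a')^2/a'$ with $a=1-\bar k$ and $a'=1-v$. They give
$$
0\le\omega(\bar k)-\omega(v)\le(\bar k-v)^2/(1-v).
$$
Thus, for either version, any $h>0$ and any $P\in\mathcal M$,
$$
L_U(\hat P)\ge L_U(P)-\frac{(\bar k-v_P)^2}{1-v_P}.\tag{A.1}
$$

Put $F(S)=h^{-d}\int k(e^S-1-S)e^Jf_0$. For admissible $S$, the quantity $h^{-d}L_U(J+S)$ equals $\langle Z,S\rangle_x-F(S)$ plus a term free of $S$. Admissible polynomials are uniformly bounded on $\mathcal D^+$. Hence, by (2.1),
$$
F(S)\asymp\|S\|_x^2,\qquad F(S)=\tfrac12\|S\|_x^2+O(\|S\|_x^3),\qquad|\bar k-v_{J+S}|\le Ch^d(N+\|S\|_x).\tag{A.2}
$$
Since $v_P\le1/2$ for small $h$, (A.1) becomes
$$
\langle Z,Q\rangle_x-F(Q)\ge\langle Z,S\rangle_x-F(S)-Cht^2 .
$$
The first relation in (A.2) gives $c\|Q\|_x^2\le N\|Q\|_x+Ct^2$, so $\|Q\|_x\le Ct$. Substituting the second relation and completing the squares gives the other assertion. ∎

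**A.2. Proof of Lemma 2.** (a) We have $|\lambda(P)|\le C\delta$. The derivative of $s\mapsto\lambda(P+s\|\cdot-x\|^{r-1})$ is an expectation of $\|X-x\|^{r-1}$, so it is at least $c$ on a fixed interval about zero. Hence there is a root with $|s|\le C\delta$.

By (2.3) and (2.6), the derivative of $s\mapsto\lambda(P+sH)$ is at least $cz-C(\delta+|s|)$. If $z\ge C'\sqrt\delta$ with $C'$ large, this exceeds $cz/2$ on an interval $|s|\le c'z$. For $C'$ large, that interval contains a root with $|s|\le C\delta/z$. All these polynomials lie in $\mathcal P_\Theta$ when $\delta$ and $c'$ are small.

(b) The first statement is (a) with $P=J$. Suppose that $\rho\ge C_0\sqrt\epsilon$ with $C_0$ large, so that $\rho\le3\max(z,h)$. If $h\ge z$, the first statement suffices. If $z>h$, use the second part of (a) and $\|H\|_x\le Ch^r$.

There remains the case $\Delta<0$ and $\rho<C_0\sqrt\epsilon$. Here $-C\epsilon\le\lambda(J)<0$ by (2.4). Choose the sign of $s$ so that $sE_JH\ge0$. Then $\lambda(J+sH)\ge\lambda(J)+cs^2$ by (2.3). So there is a root with $|s|\le C\sqrt\epsilon\le C\epsilon/\rho$.

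(c) Put $s=h^{-r}\|S\|_x$. Since $\lambda(J+S)=0$, relations (2.1) and (2.3)–(2.5) give $c\epsilon\le\rho s+s^2$. Hence $s\ge c\min(\epsilon/\rho,\sqrt\epsilon)=c\epsilon/\rho$.

(d) By (2.3), $\lambda(J)+c|S|_r^2\le|E_JS|$. With (2.4) and (2.5) this gives
$$
\epsilon+|S|_r^2\le Ch^{1-r}\|S\|_x+C(z+\epsilon)|S|_r .
$$
If $c_1$ and $\epsilon$ are small, the last term is at most half of the left side. ∎

**A.3. Proof of Lemma 3.** Since $|\hat P|_*$ is small, the maximizer is interior to $\Theta$ and the score equation holds. Let $\bar\xi=1$ for the U-version and $\bar\xi=(1-\bar k)/(1-v_{\hat P})$ for the C-version. Define
$$
\mathcal R(S)=h^{-d}\Big\{\frac1n\sum_ik(X_i)S(X_i)-\bar\xi E_{\hat P}(kS)\Big\}.
$$
The scores span the polynomials $S-E_{\hat P}S$, and $\mathcal R$ vanishes on them. Therefore $\mathcal R(S)=\mu E_{\hat P}S$, with $\mu=\mathcal R(1)$. By (A.2), $|\bar\xi-1|\le Ch^d(N+\|Q\|_x)$. Expanding $e^Q$, we obtain
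$$
\langle Z-Q,S\rangle_x=\mu E_{\hat P}S+O(\eta\|S\|_x),\qquad S\in\mathcal P.\tag{A.3}
$$
The choice $S=Q$ gives (2.8).

For (2.7) we use the equivalent kernel of local polynomial fitting; see Ruppert and Wand (1994). Let $V\in\mathcal P$ be the unique polynomial with $\int KVS=S(0)$ for all $S\in\mathcal P$. By uniqueness $V$ is radial, so its degree is even and at most $r-1$. If its degree were smaller than $r-1$, then $S(t)=\|t\|^2V(t)$ would belong to $\mathcal P$. This would give $\int K(t)\|t\|^2V(t)^2dt=0$, which is impossible. So $V$ has leading term $\kappa\|t\|^{r-1}$ with $\kappa\ne0$.

Put $V_h(y)=V\{(y-x)/h\}$. Then $\|V_h\|_x\le C$, and
$$
E_{\hat P}V_h=mh^{1-r},\qquad m=\kappa E_{\hat P}\|X-x\|^{r-1}+O(h^2),
$$
so that $|m|\asymp1$. The function $e^Jf_0$ is Lipschitz and equals $g(x)$ at $x$. Hence $\langle S,V_h\rangle_x=g(x)S(x)+O(h\|S\|_x)$ for all $S\in\mathcal P$. Taking $S=V_h$ in (A.3) gives (2.7).

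Finally let $z>z_0$. By (2.3) and (2.6), $E_{\hat P}H\ge c$ when $|\hat P|_*$ is small enough. Taking $S=H$ in (A.3) gives $|\mu|\le Ch^r(N+\|Q\|_x)\le Ch^{r-1}\eta$. The last statement now follows from (2.7). ∎

**A.4. Proof of Lemma 4.** Let $W$ be the norm, dual to $|\cdot|_*$, of the functional $S\mapsto n^{-1}\sum_ik(X_i)S(X_i)-E_0(kS)$. Taking $P=0$ in (A.1) gives
$$
\int k(e^{\hat P}-1-\hat P)f_0\le W|\hat P|_*+\frac{(\bar k-v_0)^2}{1-v_0}.
$$
For $h\ge h_1$, we have $k\ge1/2$ on a ball about $x$, contained in $\mathcal D^+$, whose radius does not depend on $h$ or $x$. So the left side is at least $c(h_1)|\hat P|_*^2$. It follows that
$$
|\hat P|_*^2\le C(h_1)\Big\{W^2+\frac{(\bar k-v_0)^2}{1-v_0}\Big\}.
$$
By the Cauchy–Schwarz inequality and $g\le2f_0$, we have $EW^2\le C\{\epsilon^2E_0(k^2\psi^2)+n^{-1}\}$.

The mean of $\bar k-v_0$ is $\epsilon E_0(k\psi)=-\epsilon E_0\{(1-k)\psi\}$. Its square is at most $\epsilon^2(1-v_0)E_0\psi^2$, and also at most $\epsilon^2E_0(k^2\psi^2)$. The variance of $\bar k$ is at most $2(1-v_0)/n$. The first bound on the mean proves the first assertion. The second bound proves the other, if $h_2$ is chosen so that $v_0\le1/2$ for $h\le h_2$. ∎
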